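\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\renewcommand{\paragraph}[1]{\par\medskip\noindent\textbf{#1}~}

\title{The Price of Reconstruction Robustness:\\
How Much Less Noise Is Possible in Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ball differential privacy (Ball-DP) limits the reconstruction of training records by hiding only substitutions within a radius $r$. This raises two questions: how much can the radius save, and can some other defense save more?

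We answer both for Lipschitz convex learning. Suppose that models have $p$ parameters, records have dimension $d$, and an informed adversary holding $m$ candidates in a ball of radius $r$ must succeed with probability at most $\gamma\in[m^{-1/2},1/2]$. The number of records necessary and sufficient for excess risk $\eta$ is
\[
\frac1{\eta^2}\left(1+\min\left\{\frac1\gamma,\ \min\Big\{1,\frac r\eta\Big\}\sqrt{\frac{\min\{d,\,p\eta^2\}}{\log m}}\right\}\right),
\]
up to universal constants when $d\ge p\eta^2$, and up to the square root of a logarithm otherwise. The lower bound is a reconstruction attack that applies to every learner, and the upper bound is attained by Ball-DP learners. We also determine the sample complexity of $(r,\varepsilon,\delta)$-Ball-DP up to logarithmic factors. Finally, the factor $r/\eta$ is special to Euclidean geometry and is expensive to obtain. For general metrics the optimal factor is $\sqrt{r/\eta}$. In high-dimensional Euclidean space it is also $\sqrt{r/\eta}$ for black-box learners, unless they query the loss exponentially many times.
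\end{abstract}

\section{Introduction}

A trained model can give away the records it was trained on, even when it is a convex classifier on fixed embeddings~\cite{BCH}. Differential privacy (DP) prevents this, at a known price. For convex Lipschitz losses with $p$ parameters, excess risk $\eta$ takes about $\eta^{-2}+\sqrt p/(\varepsilon\eta)$ records, compared with $\eta^{-2}$ without privacy~\cite{BST,BFTT}.

That price pays for hiding every replacement of a record. Margaryan and Gupta~\cite{MG} argue that it is too high when the concern is reconstruction among nearby alternatives. Their notion, \emph{Ball-DP}, hides only replacements within distance $r$. They prove that it bounds the success of reconstruction attacks, and that the noise in output perturbation scales with $r$ if the \emph{gradient} of the loss is Lipschitz in the record.

Their analysis gives a sufficient amount of noise for one mechanism. It does not cover losses such as the hinge or absolute loss, whose gradients jump under arbitrarily small changes of a record. Nor does it say how much accuracy must be lost. A learner that only has to defeat reconstruction attacks is not bound by any indistinguishability requirement, and might do much better.

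\paragraph{The price of reconstruction robustness.}
We determine what the best such learner can achieve. The relevant comparison turns out to be between the radius $r$ and the target error $\eta$, and the diameter of the data plays no role. In high dimension, protecting a ball of radius $\eta$ already costs as much as protecting the whole domain. Below this threshold, the overhead falls in proportion to $r/\eta$.

\paragraph{Contributions.}
\begin{enumerate}
\item We determine the sample complexity of reconstruction-robust convex learning in terms of the error, the two dimensions, the radius, the number of candidates and the permitted success rate (Theorem~\ref{thm:main}). The lower bound holds for all learners, and Ball-DP learners match it.
\item We determine the sample complexity of $(r,\varepsilon,\delta)$-Ball-DP convex learning, up to logarithmic factors (Theorem~\ref{thm:dp}).
\item We remove the gradient assumption of~\cite{MG}. Every convex Lipschitz loss is within $s/2$ of a convex loss that satisfies it with constant $\sqrt2/s$, in all dimensions (Lemma~\ref{lem:smooth}).
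\item We prove that $r/\eta$ must be replaced by $\sqrt{r/\eta}$ for general metrics (Theorem~\ref{thm:metric}), and for query-efficient learners on high-dimensional Euclidean records (Theorem~\ref{thm:oracle}). Standard private convex learning has no such gap between efficient and inefficient learners~\cite{BFTT}.
\end{enumerate}

\paragraph{Comparisons with lower bounds for DP.}
Fingerprinting arguments~\cite{BUV,DSSUV} show that an accurate output distinguishes a training record from an independent draw. Ball-DP permits this, because the independent draw is usually far away. Our attack instead separates the training record from $m-1$ decoys, all close to it.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} defines the learning problem and the threat model, and Section~\ref{sec:main} states the theorems. Section~\ref{sec:upper} describes the learners and Section~\ref{sec:lower} the attacks. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:summary} lists what remains open. The appendices contain all proofs.

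\section{Preliminaries: Convex Learning, Reconstruction, and Ball-DP}
\label{sec:prelim}

Norms are Euclidean and logarithms are natural. The letters $c,C,\eta_0$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

\paragraph{Convex learning setup.}
A record is $z=(x,y)\in\cZ=\R^d\times\mathcal Y$, where $\mathcal Y$ is an arbitrary finite label set. Unless stated otherwise we use the metric of~\cite{MG}: $\dist(z,z')=\|x-x'\|$ if the labels agree, and $\infty$ if they do not. Models lie in the unit ball $\Theta$ of $\R^p$.

\begin{definition}[Admissible loss and accuracy]
A loss $\ell:\Theta\times\cZ\to\R$ is \emph{admissible} if it is convex and $1$-Lipschitz in $\theta$, and $1$-Lipschitz in $z$. For a distribution $P$ on $\cZ$, let $F_P(\theta)=\E_{z\sim P}[\ell(\theta;z)-\ell(0;z)]$. A randomized learner $M:\cZ^n\to\Theta$ is \emph{$\eta$-accurate} if, for every $P$,
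\[
\E_{D\sim P^n}F_P(M(D))-\min_\Theta F_P\le\eta .
\]
\end{definition}

The unit constants are a normalization. If $\Theta$ has radius $R$ and the two Lipschitz constants are $L_\theta$ and $L_x$, replace $\eta$ by $\eta/(L_\theta R)$ and $r$ by $L_xr/(L_\theta R)$.

\paragraph{Reconstruction threat model.}
The adversary is informed~\cite{BCH}: it sees the output and knows all records but one. We use the finite-candidate audit of~\cite{MG}.

\begin{definition}[Reconstruction robustness]
\label{def:robust}
An \emph{audit} consists of a position $i$, fixed records in the other positions, and $m$ candidates that lie in a ball of radius $r$ and are pairwise at least $r/6$ apart. A uniformly random candidate is placed in position $i$. A learner is \emph{$(r,m,\gamma)$-robust} if, in every audit, every attack identifies this candidate from the output with probability at most $\gamma$.
\end{definition}

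The separation makes identification equivalent to reconstruction with error below $r/12$. This weak definition is all that our lower bounds use. Our learners satisfy the stronger Ball-ReRo property of~\cite{MG}. It bounds the success probability by $\gamma$ for every prior on a ball of radius $r$ and every success criterion whose \emph{baseline} $\kappa$ is at most $1/m$. Here $\kappa$ is the best success probability without seeing the output.

\paragraph{Ball-DP.}
Two datasets are \emph{$r$-adjacent} if they differ in one position, by distance at most $r$. A learner is \emph{$(r,\varepsilon,\delta)$-Ball-DP} if $\Pr[M(D)\in S]\le e^\varepsilon\Pr[M(D')\in S]+\delta$ for all $r$-adjacent $D,D'$ and all events $S$. We call it \emph{$(r,\rho)$-concentrated} if the R\'enyi divergences satisfy $D_\alpha(M(D)\|M(D'))\le\alpha\rho$ for all such pairs and all $\alpha>1$. This is Ball-RDP~\cite{MG} at all orders. We use two known facts.
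\begin{itemize}
\item[(F1)] Adding $\cN(0,\sigma^2I)$ to a vector that moves by at most $S$ under $r$-adjacency is $(r,S^2/(2\sigma^2))$-concentrated. The parameter $\rho$ adds under adaptive composition and is preserved by post-processing. An $(r,\rho)$-concentrated learner is $(r,\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-Ball-DP. The proofs in~\cite{BS} apply to any adjacency relation.
\item[(F2)] For a prior on a ball of radius $r$ with baseline $\kappa$, an attack succeeds with probability at most $e^\varepsilon\kappa+\delta$ against an $(r,\varepsilon,\delta)$-Ball-DP learner. Against an $(r,\rho)$-concentrated learner, it succeeds with probability at most $(e^{\alpha\rho}\kappa)^{1-1/\alpha}$ for every $\alpha>1$~\cite[Theorems 4.5 and 4.8]{MG}.
\end{itemize}

\section{Sample Complexity of Reconstruction Robustness}
\label{sec:main}

Throughout this section, $p,d\ge1$, $r>0$, $0<\eta\le\eta_0$, $m\ge4$ and $m^{-1/2}\le\gamma\le1/2$.

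\subsection{Euclidean records}

Let $n_{\rm rec}$ be the least $n$ for which every admissible loss has an $\eta$-accurate and $(r,m,\gamma)$-robust learner with $n$ records.

\begin{theorem}[Price of reconstruction robustness]
\label{thm:main}
Define
\[
\Gamma(k):=1+\min\left\{\frac1\gamma,\ \min\Big\{1,\frac r\eta\Big\}\sqrt{\frac k{\log m}}\right\},
\qquad
L:=\log\Big(e+\frac{r^2d}{\eta^2\log m}\Big).
\]
Then
\[
\frac c{\eta^2}\,\Gamma\big(\min\{d,p\eta^2\}\big)\ \le\ n_{\rm rec}\ \le\ \frac C{\eta^2}\,\Gamma\big(\min\{dL,p\eta^2\}\big).
\]
In particular, $n_{\rm rec}\asymp\Gamma(p\eta^2)/\eta^2$ when $d\ge p\eta^2$. The upper bound is attained by Ball-DP learners whose robustness is certified by {\rm(F2)}.
\end{theorem}

Learning without privacy takes $\asymp\eta^{-2}$ records, so $\Gamma$ is the overhead of protection. Suppose $d\ge p\eta^2$. Then no defense against reconstruction improves on Ball-DP by more than a constant factor, and all radii $r\ge\eta$ have the same price. Protection costs only a constant factor exactly when one of $1/\gamma$ and $\min\{r,\eta\}\sqrt{p/\log m}$ is bounded. For fixed $d$, the overhead stays bounded however large the model is.

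Let $n_{\rm dp}$ be defined like $n_{\rm rec}$, with $(r,\varepsilon,\delta)$-Ball-DP in place of robustness.

\begin{theorem}[Price of Ball-DP]
\label{thm:dp}
Let $k=\min\{d,p\eta^2\}$. Suppose $0<\varepsilon\le1$, $k\ge C\log(2/\varepsilon)$ and $0<\delta\le\varepsilon/\sqrt k$. With $L'=\log\big(e+r^2d\log(1/\delta)/(\eta\varepsilon)^2\big)$ and $k'=\min\{dL',p\eta^2\}$,
\[
\frac c{\eta^2}\Big(1+\min\Big\{1,\frac r\eta\Big\}\frac{\sqrt k}{\varepsilon}\Big)
\le n_{\rm dp}\le
\frac C{\eta^2}\Big(1+\min\Big\{1,\frac r\eta\Big\}\frac{\sqrt{k'\log(1/\delta)}}{\varepsilon}\Big).
\]
\end{theorem}

\subsection{General metrics and query-efficient learners}

The definitions of Section~\ref{sec:prelim} make sense for any metric on records. Let $n_{\rm met}$ be the analogue of $n_{\rm rec}$ in which the record space ranges over all separable metric spaces, with infinite distances allowed.

\begin{theorem}[General metrics]
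\label{thm:metric}
\[
n_{\rm met}\asymp\frac1{\eta^2}\left(1+\min\left\{\frac1\gamma,\ \min\Big\{1,\sqrt{\frac r\eta}\Big\}\sqrt{\frac{p\eta^2}{\log m}}\right\}\right).
\]
\end{theorem}

Now return to Euclidean records. A \emph{black-box learner} is a single algorithm that receives the dataset and reaches the loss only through adaptive queries. A query names a record $z$. The answer may be anything determined by the values of $\ell$ on $\Theta\times U$ for arbitrarily small neighborhoods $U$ of $z$. This includes the whole function $\ell(\cdot;z)$ and subgradients in both arguments. The learner is \emph{valid} if it is $\eta$-accurate and $(r,m,\gamma)$-robust for every admissible loss.

\begin{theorem}[The Euclidean gain needs exponentially many queries]
\label{thm:oracle}
Let $r\le1$, $Q\ge1$ and $d\ge Cr^{-2}\log(mQ)$. Every valid black-box learner that makes at most $Q$ queries needs at least $c\,n_{\rm met}$ records. Conversely, in every dimension there is a valid black-box learner that uses $n\le C\,n_{\rm met}$ records and $\mathrm{poly}(n,1/\eta,1/r)$ subgradient evaluations.
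\end{theorem}

For example, fix $\eta$ and let $m=p$, $\gamma=r=p^{-1/2}$ and $d=p^2$. By Theorem~\ref{thm:main}, a constant number of records suffices. A black-box learner with at most $e^{cp}$ queries needs $\Omega(p^{1/4}/\sqrt{\log p})$ records.

Appendix~\ref{app:main} derives the four theorems from the statements of the next two sections.

\section{Ball-DP Learners for Lipschitz Losses}
\label{sec:upper}

\subsection{Smoothing in the record}

For an admissible loss and $s>0$, the usual smoothing is the Moreau envelope
\[
\bar\ell_s(\theta;z):=\min_{\theta'\in\Theta}\Big\{\ell(\theta';z)+\frac{\|\theta-\theta'\|^2}{s}\Big\}.
\]
For Euclidean records we use a variant of the double envelope of Lasry and Lions~\cite{LL}. Suppressing the label, set
\begin{align*}
u(\theta;x)&:=\sup_{x'}\Big\{\ell(\theta;x')-\frac{\|x-x'\|^2}{2s}\Big\},\\
\tilde\ell_s(\theta;x)&:=\min_{\theta'\in\Theta,\ x'}\Big\{u(\theta';x')+\frac{\|\theta-\theta'\|^2+\|x-x'\|^2}{s}\Big\}.
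\end{align*}
The first envelope acts on the record alone. This is what preserves convexity in $\theta$.

\begin{lemma}[Convex surrogates]
\label{lem:smooth}
Both $\bar\ell_s$ and $\tilde\ell_s$ are convex and differentiable in $\theta$. On $\Theta$, both are within $s/2$ of $\ell$ and have gradients of norm at most $1$. Moreover,
\begin{align}
\|\nabla_\theta\bar\ell_s(\theta;z)-\nabla_\theta\bar\ell_s(\theta;z')\|&\le2\sqrt{\dist(z,z')/s}&&\text{for any metric},\label{eq:holder}\\
\|\nabla_\theta\tilde\ell_s(\theta;z)-\nabla_\theta\tilde\ell_s(\theta;z')\|&\le\sqrt2\,\dist(z,z')/s&&\text{for Euclidean records}.\label{eq:lip}
\end{align}
\end{lemma}

Inequality~\eqref{eq:lip} is Assumption 3.4 of~\cite{MG} with $L_z=\sqrt2/s$. The proof is in Appendix~\ref{app:smooth}.

\subsection{Two private releases and localization}

Let $f$ be convex and differentiable in $\theta$, with gradients of norm at most $1$ on $\Theta$. Say that $f$ has \emph{gradient sensitivity} $\Delta>0$ if moving the record by at most $r$ changes the gradient by at most $\Delta$. Given records $z_1,\dots,z_N$, a center $\theta^\circ\in\Theta$ and $\lambda>0$, let
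\begin{equation}
\label{eq:erm}
\hat\theta:=\arg\min_{\theta\in\Theta}\ \frac1N\sum_{i=1}^Nf(\theta;z_i)+\frac\lambda2\|\theta-\theta^\circ\|^2 .
\end{equation}

\begin{proposition}[Private release of the regularized minimizer]
\label{prop:release}
For every $\rho>0$ there are $(r,\rho)$-concentrated releases $\theta\in\Theta$ with the following errors.
\begin{itemize}
\item[(a)] If $f$ has gradient sensitivity $\Delta$, then $\E\|\theta-\hat\theta\|^2\le p\Delta^2/(2\rho\lambda^2N^2)$.
\item[(b)] Let the records be Euclidean, let $\tilde\ell_\eta$ have gradient sensitivity $\Delta$, and let $f(\theta;(x,y))=\E\,\tilde\ell_\eta(\theta;(x+\xi,y))$ with $\xi\sim\cN(0,\eta^2I/d)$. Then
\[
\E\|\theta-\hat\theta\|^2\le\frac{5\Delta}{\lambda^2N}\sqrt{\frac{dL_\rho}{\rho}},
\qquad L_\rho:=\log\Big(e+\frac{r^2d}{\rho\eta^2}\Big).
\]
\end{itemize}
\end{proposition}

Part (a) is Gaussian output perturbation, as in~\cite{MG}. Part (b) has no dependence on $p$. It first publishes a very noisy copy of each record, which gives a public distribution for that record. It then publishes noisy gradients, and uses them only to reweight these distributions. The model is trained on the reweighted distributions, so the $p$-dimensional noise is never added to it. This adapts the vector multiplicative weights method of Ghazi et al.~\cite{GKKMMZ}. Both parts are proved in Appendix~\ref{app:release}.

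Algorithm~\ref{alg:phased} inserts either release into the localization scheme of Feldman, Koren and Talwar~\cite{FKT}.

\begin{algorithm}[ht]
\caption{Phased Ball-DP learner}
\label{alg:phased}
\begin{algorithmic}[1]
\Require $n$ records, surrogate $f$, target $\eta$, an $(r,\rho)$-concentrated release
\State $\theta_0\gets0$ and $I\gets\lfloor\log_2n\rfloor$
\For{$i=1,\dots,I$}
\State take the next $n_i=\lfloor n/2^i\rfloor$ records, and set $\lambda_i=8^i\eta$
\State let $\hat\theta_i$ solve~\eqref{eq:erm} on these records, with $\lambda=\lambda_i$ and $\theta^\circ=\theta_{i-1}$
\State $\theta_i\gets$ private release of $\hat\theta_i$
\EndFor
\State \Return $\theta_I$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Localization]
\label{lem:local}
Algorithm~\ref{alg:phased} is $(r,\rho)$-concentrated. If $\eta\le1/2$, $n\ge\eta^{-2}$ and $\E\|\theta_i-\hat\theta_i\|^2\le16^{-i}$ for all $i$, then it is $10\eta$-accurate for $f$.
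\end{lemma}

The proof is in Appendix~\ref{app:local}.

\section{Reconstruction Attacks on Accurate Learners}
\label{sec:lower}

\subsection{A local attack}

The hard problem has $B$ classes. Each class has $J$ unknown mean vectors in $\R^q$, and the learner must find a direction correlated with each of them. A record consists of a label and $J$ vectors $x_1,\dots,x_J\in\R^q$. Two records with the same label are at distance $\sum_j\|x_j-x_j'\|$. For $J=1$ this is the Euclidean setting.

\begin{proposition}[Accuracy forces local leakage]
\label{prop:attack}
Let $B,J,\nu\ge1$ and $q\ge100$ be integers with $BJq\le p$, and put $\tau=\min\{1,r^2J^2B\}$. On this record space there is an admissible loss such that every $\frac1{6\sqrt B}$-accurate learner $M$ with $B\nu$ records has the following properties.
\begin{itemize}
\item[(a)] If $m\ge4$ and $q\tau\ge144\nu^2\log m$, then $M$ is not $(r,m,\frac1{20\nu})$-robust.
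\item[(b)] If $\varepsilon\le1$, $\max\{\delta,e^{-q/2}\}\le\varepsilon/\sqrt q$ and $q\tau\ge500\nu^2\varepsilon^2$, then $M$ is not $(r,\varepsilon,\delta)$-Ball-DP.
\end{itemize}
\end{proposition}

An accurate model must correlate with the sampling noise of some record. We split this Gaussian noise into a part that the adversary knows and a part of length about $r$ that it does not know. The learner sees only the sum, so a fraction $\tau$ of the correlation necessarily falls on the unknown part. The attack then selects the candidate that has the largest inner product with one block of the model. See Appendix~\ref{app:attack}.

\subsection{Hiding the geometry from a black-box learner}

\begin{proposition}[Reduction to general metrics]
\label{prop:hide}
Under the hypotheses of Theorem~\ref{thm:oracle}, suppose that a valid black-box learner uses $n$ records and at most $Q$ queries. Then every admissible loss on every separable metric space has a $2\eta$-accurate and $(r/40,m,2\gamma)$-robust learner with $n$ records.
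\end{proposition}

We place the candidates of an arbitrary audit in random directions around a random point of $\R^d$. A learner that holds one candidate cannot find the others, so it behaves as if that candidate were isolated. See Appendix~\ref{app:hide}.

\section{Related Work}
\label{sec:related}

\paragraph{Privacy with a metric on records.}
Ball-DP, Ball-RDP and Ball-ReRo are due to Margaryan and Gupta~\cite{MG}. In metric DP~\cite{CABP} and concentrated geo-privacy~\cite{LY}, the guarantee instead degrades with distance. We are not aware of an earlier determination of how the sample complexity of Lipschitz convex learning depends on the radius.

\paragraph{Private convex learning.}
The optimal rates under standard DP are due to Bassily, Smith and Thakurta~\cite{BST} for empirical risk, and to Bassily, Feldman, Talwar and Thakurta~\cite{BFTT} for population risk. The latter also use Moreau envelopes. For $r\ge\eta$ and $d\ge p\eta^2$, Theorem~\ref{thm:dp} gives the same rate. Multiplicative weights entered private query release in~\cite{HR}, and private convex minimization in~\cite{Ullman}. Ghazi et al.~\cite{GKKMMZ} use them to remove the dependence on $p$ when the sensitive part of a record ranges over a finite set. The new ingredients in our upper bounds are the surrogate $\tilde\ell_s$, which gives the factor $r/\eta$, and the noisy initial copies, which replace the finite set.

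\paragraph{Reconstruction attacks and reconstruction robustness.}
Balle, Cherubin and Hayes~\cite{BCH} introduced the informed adversary and derived reconstruction bounds from DP. Hayes, Mahloujifar and Balle~\cite{HMB} sharpened these bounds for DP-SGD. Cairney-Leeming, Bombari and Mondelli~\cite{CBM} study the transition at which reconstruction becomes possible under DP. Our lower bounds run in the other direction: they assume accuracy and nothing about the mechanism.

\paragraph{Tracing and memorization.}
The correlation identity behind our attack is the Gaussian form of the fingerprinting argument~\cite{BUV,DSSUV}. The use of many independent subproblems also goes back to~\cite{BUV}. Attias et al.~\cite{ADHLR} and Voitovych et al.~\cite{Voi} show that accurate convex learners reveal membership, and Levi and Dagan~\cite{LD} give a reduction from membership inference to reconstruction attacks. Our attack is confined to a prescribed radius, and it is matched by upper bounds in $r$, $m$ and $\gamma$.

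\paragraph{Oracle lower bounds.}
Hiding random directions from a local oracle is a standard method. Kornowski and Shamir~\cite{KS} use it to show that dimension-free smoothing of the Lasry--Lions kind cannot be computed efficiently. Theorem~\ref{thm:oracle} applies to every black-box learner, whether or not it smooths the loss.

\section{Summary and Future Directions}
\label{sec:summary}

We determined how many records Lipschitz convex learning needs in order to resist reconstruction within radius $r$. Ball-DP is an optimal way to obtain this protection, up to the factors in Theorem~\ref{thm:main}. The radius helps once it falls below the target error. It then reduces the overhead by the factor $r/\eta$ for Euclidean records, and by $\sqrt{r/\eta}$ for general metrics or query-efficient black-box learners.

Several questions remain. For $d<p\eta^2$, our bounds differ by a factor of up to $\sqrt L$. Theorem~\ref{thm:main} does not cover success rates between $1/m$ and $m^{-1/2}$. The results are worst-case over losses, and the Euclidean hard instances use about $\eta^{-2}$ classes, so a particular classification head can gain more from the radius. The query lower bound also leaves room for efficient learners that exploit the form of a given loss. We have not evaluated the learners empirically.

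\section*{Ethics considerations}
This work is theoretical and uses no personal data. The attacks target synthetic problems and serve to prove lower bounds. The guarantees concern adversaries whose candidates lie in one ball of radius $r$. They do not protect labels, membership, or the coarse location of a record.

\appendix

\section{Proofs for Main Results}
\label{app:main}

\subsection{Upper bounds in Theorems~\ref{thm:main}--\ref{thm:oracle}}

It suffices to reach error $O(\eta)$, since rescaling $\eta$ changes the stated bounds only by constant factors.

\paragraph{Euclidean records.}
By Lemma~\ref{lem:smooth}, $\tilde\ell_\eta$ has gradient sensitivity $\Delta=2\min\{1,r/\eta\}$. So does its Gaussian average $f$ from Proposition~\ref{prop:release}(b), and $|f-\ell|\le3\eta/2$. Run Algorithm~\ref{alg:phased} on $f$. We have $n_i\ge n/2^{i+1}$ and $\lambda_i^2=64^i\eta^2$. Hence the condition $\E\|\theta_i-\hat\theta_i\|^2\le16^{-i}$ holds
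\[
\text{for release (a) if } n\ge\frac{\Delta}{\eta^2}\sqrt{\frac{2p\eta^2}{\rho}},
\qquad
\text{for release (b) if } n\ge\frac{5\Delta}{\eta^2}\sqrt{\frac{dL_\rho}{\rho}}.
\]
Lemma~\ref{lem:local} therefore gives a $13\eta$-accurate, $(r,\rho)$-concentrated learner with
\[
O\Big(\frac1{\eta^2}\Big(1+\min\Big\{1,\frac r\eta\Big\}\sqrt{\frac{\min\{dL_\rho,p\eta^2\}}{\rho}}\Big)\Big)
\]
records. For Theorem~\ref{thm:dp}, take $\rho=\varepsilon^2/(16\log(1/\delta))$ and use (F1). For Theorem~\ref{thm:main}, take $\rho=(\log m)/12$. Then (F2) with $\alpha=4$ bounds the success of any attack by $(m^{1/3}/m)^{3/4}=m^{-1/2}\le\gamma$.

\paragraph{The term $1/\gamma$.}
Stochastic gradient descent is $\eta$-accurate with $n_0=O(\eta^{-2})$ records. Run it on a uniformly random subset of size $n_0$ out of $n\ge2n_0/\gamma$ records. A given position is used with probability at most $\gamma/2$, so the learner is $(r,0,\gamma/2)$-Ball-DP. By (F2), an attack succeeds with probability at most $1/m+\gamma/2\le\gamma^2+\gamma/2\le\gamma$. This holds for any metric.

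\paragraph{General metrics and efficiency.}
Use $f=\bar\ell_\eta$ and release (a). By~\eqref{eq:holder} we may take $\Delta=2\min\{1,\sqrt{r/\eta}\}$, which gives the upper bound of Theorem~\ref{thm:metric}. For this $f$, problem~\eqref{eq:erm} is the minimization over $\Theta^{N+1}$ of
\[
\frac1N\sum_i\Big(\ell(\theta_i';z_i)+\frac{\|\theta-\theta_i'\|^2}{\eta}\Big)+\frac\lambda2\|\theta-\theta^\circ\|^2 .
\]
The Lipschitz constant and the inverse strong convexity constant of this function are polynomial in $n$ and $1/\eta$. The deterministic projected subgradient method thus finds $\hat\theta$ to within $\Delta/(\lambda N)$ using $\mathrm{poly}(n,1/\eta,1/r)$ evaluations. By~\eqref{eq:sens} below, the computed point has sensitivity at most $3\Delta/(\lambda N)$, so we triple the noise. The optimization error adds $O(\Delta^2/(\lambda N)^2)$ to the squared error. Both changes are absorbed by a constant factor in $n$. This proves the upper bound of Theorem~\ref{thm:oracle}. \qed

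\subsection{Lower bounds in Theorems~\ref{thm:main}--\ref{thm:oracle}}

The loss $\pm\theta_1$, with the sign given by the label, requires $c/\eta^2$ records by the usual bound for testing the bias of a coin. This proves each claim when the integer $\nu$ chosen below is zero, so assume $\nu\ge1$.

Let $B=\lfloor(7\eta)^{-2}\rfloor$. Then $B\ge1/(98\eta^2)$ and $\eta\le1/(6\sqrt B)$. A learner can ignore extra records. Hence, whenever Proposition~\ref{prop:attack} rules out $B\nu$ records, the sample complexity exceeds $\nu/(98\eta^2)$. In each case we take $q=\lfloor k\rfloor$. The condition $\nu\ge1$, or the hypothesis of Theorem~\ref{thm:dp}, ensures $q\ge\max\{100,k/2\}$.

\paragraph{Theorem~\ref{thm:main}.}
Take $J=1$, $k=\min\{d,p\eta^2\}$ and $\nu=\lfloor(\Gamma(k)-1)/168\rfloor$. Then $q\le d$, $Bq\le p$ and $\tau\ge\min\{1,r/\eta\}^2/98$. It follows that
\[
144\nu^2\log m\le\frac k{196}\min\{1,r/\eta\}^2\le q\tau,
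\qquad \gamma\le\frac1{20\nu}.
\]
Apply Proposition~\ref{prop:attack}(a), letting the loss ignore unused coordinates.

\paragraph{Theorem~\ref{thm:dp}.}
Take the same $J$ and $k$, and $\nu=\lfloor\min\{1,r/\eta\}\sqrt k/(320\varepsilon)\rfloor$. Then $500\nu^2\varepsilon^2\le q\tau$. The hypotheses give $\max\{\delta,e^{-q/2}\}\le\varepsilon/\sqrt q$. Apply Proposition~\ref{prop:attack}(b).

\paragraph{Theorem~\ref{thm:metric}.}
Take $J=\lceil\eta/r\rceil$, $k=p\eta^2\min\{1,r/\eta\}$ and $\nu=\lfloor\min\{1/\gamma,\sqrt{k/\log m}\}/168\rfloor$. Then $Jk\le2p\eta^2$, so $BJq\le p$. Also $\tau\ge1/98$, so Proposition~\ref{prop:attack}(a) applies as before. This argument is valid for every $\gamma>0$.

\paragraph{Theorem~\ref{thm:oracle}.}
Combine Proposition~\ref{prop:hide} with the preceding bound for the parameters $(2\eta,r/40,2\gamma)$. \qed

\section{Proofs for the Ball-DP Learners}

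\subsection{Proof of Lemma~\ref{lem:smooth}}
\label{app:smooth}

Let $\phi$ be convex and $1$-Lipschitz on $\Theta$. Its envelope $\min_{\theta'\in\Theta}\{\phi(\theta')+\|\theta-\theta'\|^2/s\}$ is convex and differentiable. The gradient is $g=2(\theta-\theta')/s$, where $\theta'$ is the minimizer, and $g$ is a subgradient of $\phi$ at $\theta'$ relative to $\Theta$. For $\theta\in\Theta$,
\[
\|g\|\,\|\theta-\theta'\|=\ip g{\theta-\theta'}\le\phi(\theta)-\phi(\theta')\le\|\theta-\theta'\|,
\]
so $\|g\|\le1$. Since $t-t^2/s\le s/4$, the envelope lies between $\phi-s/4$ and $\phi$ on $\Theta$.

\paragraph{The envelope $\bar\ell_s$.}
Only~\eqref{eq:holder} remains. Let $\theta_1',\theta_2'$ be the minimizers for $z,z'$. Each objective exceeds its minimum by at least $\|\theta_1'-\theta_2'\|^2/s$ at the other minimizer. The objectives differ by at most $\dist(z,z')$ everywhere. Adding the two inequalities gives $\|\theta_1'-\theta_2'\|^2\le s\dist(z,z')$, which proves~\eqref{eq:holder}.

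\paragraph{The envelope $\tilde\ell_s$.}
The function $u$ is $1$-Lipschitz in each argument, and $\ell\le u\le\ell+s/2$. Hence $u-s/2\le\tilde\ell_s\le u$ on $\Theta$, and $|\tilde\ell_s-\ell|\le s/2$. The function
\[
U(\theta,x):=u(\theta;x)+\frac{\|x\|^2}{2s}
=\sup_{x'}\Big\{\ell(\theta;x')+\frac{\ip x{x'}}s-\frac{\|x'\|^2}{2s}\Big\}
\]
is a supremum of jointly convex functions, so it is jointly convex. Set $U=+\infty$ for $\theta\notin\Theta$. Completing the square,
\begin{equation}
\label{eq:square}
u(\theta';x')+\frac{\|x-x'\|^2}s=U(\theta',x')+\frac{\|x'-2x\|^2}{2s}-\frac{\|x\|^2}s .
\end{equation}
The minimum of~\eqref{eq:square} over $x'$ is $1$-Lipschitz in $\theta'$ by the left side, and convex in $\theta'$ by the right side. Its envelope is $\tilde\ell_s(\cdot;x)$, so the first paragraph gives convexity, differentiability and the gradient bound.

Fix $\theta$, and let $(\theta_a',x_a')$ be the minimizer for $x_a$, $a=1,2$. By~\eqref{eq:square}, the optimality condition is
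\[
\frac1s\big(2(\theta-\theta_a'),\ 2x_a-x_a'\big)\in\partial U(\theta_a',x_a').
\]
Monotonicity of $\partial U$ yields
\[
2\|\theta_1'-\theta_2'\|^2\le2\ip{x_1-x_2}{x_1'-x_2'}-\|x_1'-x_2'\|^2\le\|x_1-x_2\|^2 .
\]
The two gradients differ by $2(\theta_2'-\theta_1')/s$, which proves~\eqref{eq:lip}. \qed

\subsection{Proof of Proposition~\ref{prop:release}}
\label{app:release}

Let $\Psi$ be the objective in~\eqref{eq:erm}. Strong convexity and the optimality of $\hat\theta$ give
\begin{equation}
\label{eq:strong}
\ip{\nabla\Psi(\theta)}{\theta-\hat\theta}\ge\lambda\|\theta-\hat\theta\|^2\qquad(\theta\in\Theta).
\end{equation}

\paragraph{Part (a).}
Let $\Psi',\hat\theta'$ belong to an $r$-adjacent dataset. Then $\ip{\nabla\Psi'(\hat\theta')}{\hat\theta'-\hat\theta}\le0$ and $\|\nabla\Psi-\nabla\Psi'\|\le\Delta/N$. By~\eqref{eq:strong},
\begin{equation}
\label{eq:sens}
\|\hat\theta-\hat\theta'\|\le\frac\Delta{\lambda N}.
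\end{equation}
Add Gaussian noise of variance $\Delta^2/(2\rho\lambda^2N^2)$ in each coordinate and project onto $\Theta$. Privacy follows from (F1), and the projection does not increase the error.

\paragraph{Part (b): the release.}
Write $G_i(\theta,v)=\nabla_\theta\tilde\ell_\eta(\theta;(v,y_i))$ and $\omega_i=\cN(x_i,\eta^2I/d)$. Then $\|G_i\|\le1$ and $\nabla f(\theta;z_i)=\E_{v\sim\omega_i}G_i(\theta,v)$. First publish $\tilde x_i\sim\cN(x_i,r^2I/\rho)$ for every $i$, and set
\[
\pi_{i,1}=\cN\big(\tilde x_i,(r^2/\rho+\eta^2/d)I\big),\qquad\vartheta_1=0 .
\]
Let $H=dL_\rho/2$, $\sigma^2=T\Delta^2/(N^2\rho)$ and $\beta=\sqrt{H/(2T\sigma^2)}$. Take the integer $T$ large enough that $\beta\le1$. In step $t=1,\dots,T$, define the true and the synthetic gradient
\[
g_t=\frac1N\sum_i\E_{\omega_i}G_i(\vartheta_t,\cdot),\qquad
\hat g_t=\frac1N\sum_i\E_{\pi_{i,t}}G_i(\vartheta_t,\cdot).
\]
Publish $\tilde g_t=g_t+\sigma\xi_t$ with $\xi_t\sim\cN(0,I_p)$, and update
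\begin{align*}
\pi_{i,t+1}(dv)&\propto\exp\big(\beta\ip{G_i(\vartheta_t,v)}{\tilde g_t-\hat g_t}\big)\,\pi_{i,t}(dv),\\
\vartheta_{t+1}&=\operatorname{Proj}_\Theta\big(\vartheta_t-T^{-1/2}(\hat g_t+\lambda(\vartheta_t-\theta^\circ))\big).
\end{align*}
Output $\theta=\frac1T\sum_{t\le T}\vartheta_t$.

\paragraph{Part (b): privacy.}
Adjacent datasets have the same labels. Given the labels, $\pi_{i,t}$ and $\vartheta_t$ are functions of earlier publications. By (F1), the copies $\tilde x_i$ together cost $\rho/2$. The gradients cost $T(\Delta/N)^2/(2\sigma^2)=\rho/2$.

\paragraph{Part (b): accuracy.}
Let $e_t=g_t-\hat g_t$ and $K_t=\frac1N\sum_i\KL(\omega_i\|\pi_{i,t})$. The formula for the divergence between Gaussians gives
\[
\E K_1=\frac d2\log\Big(1+\frac{r^2d}{\rho\eta^2}\Big)\le H .
\]
Condition on the history before step $t$. Put $\bar G_i=G_i(\vartheta_t,\cdot)-\E_{\pi_{i,t}}G_i(\vartheta_t,\cdot)$, so that $\|\bar G_i\|\le2$. Since $\tilde g_t-\hat g_t=e_t+\sigma\xi_t$,
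\[
K_{t+1}-K_t=-\beta\ip{e_t}{e_t+\sigma\xi_t}+\frac1N\sum_i\log\E_{\pi_{i,t}}e^{\beta\ip{\bar G_i}{e_t+\sigma\xi_t}} .
\]
Average over $\xi_t$, moving the expectation inside the logarithm by Jensen's inequality. The Gaussian factor is at most $e^{2\beta^2\sigma^2}$. Under $\pi_{i,t}$, the variable $\ip{\bar G_i}{e_t}$ is centered and lies in an interval of length $2\|e_t\|$. Hoeffding's lemma gives
\[
\E_{\xi_t}[K_{t+1}-K_t]\le-\beta\|e_t\|^2+\tfrac12\beta^2\|e_t\|^2+2\beta^2\sigma^2 .
\]
Sum over $t$, and use $\beta\le1$ and $K_{T+1}\ge0$:
\begin{equation}
\label{eq:synthetic}
\frac1T\sum_t\E\|e_t\|^2\le\frac{2H}{\beta T}+4\beta\sigma^2=\frac{4\Delta}N\sqrt{\frac{dL_\rho}\rho}.
\end{equation}
The descent direction in step $t$ is $\nabla\Psi(\vartheta_t)-e_t$, and its norm is at most $1+2\lambda$. Telescoping $\|\vartheta_t-\hat\theta\|^2$ gives, on every sample path,
\[
\frac1T\sum_t\ip{\nabla\Psi(\vartheta_t)-e_t}{\vartheta_t-\hat\theta}\le\frac{4+(1+2\lambda)^2}{2\sqrt T}.
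\]
Combine this with~\eqref{eq:strong} and $\ip{e_t}{\vartheta_t-\hat\theta}\le\|e_t\|^2/(2\lambda)+\lambda\|\vartheta_t-\hat\theta\|^2/2$. We obtain
\[
\|\theta-\hat\theta\|^2\le\frac1T\sum_t\|\vartheta_t-\hat\theta\|^2
\le\frac1{\lambda^2T}\sum_t\|e_t\|^2+\frac{4+(1+2\lambda)^2}{\lambda\sqrt T}.
\]
The bound~\eqref{eq:synthetic} does not depend on $T$, so the claim follows for $T$ large. \qed

\subsection{Proof of Lemma~\ref{lem:local}}
\label{app:local}

Adjacent datasets differ in at most one batch. The phases before it have the same law, and those after it are post-processing. Hence the algorithm is $(r,\rho)$-concentrated.

Let $F$ be the population risk of $f$, and let $\hat\theta_0$ minimize $F$ on $\Theta$. Then $\|\theta_0-\hat\theta_0\|^2\le1$. By~\eqref{eq:sens} with $\Delta=2$, an arbitrary replacement in batch $i$ moves $\hat\theta_i$ by at most $2/(\lambda_in_i)$. Exchanging a training record with an independent test record shows that the expected gap between population and empirical risk at $\hat\theta_i$ obeys the same bound~\cite{SSSS}. The pair $(\theta_{i-1},\hat\theta_{i-1})$ is independent of batch $i$. Comparing the objective~\eqref{eq:erm} at $\hat\theta_i$ and $\hat\theta_{i-1}$ therefore gives
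\[
\E[F(\hat\theta_i)-F(\hat\theta_{i-1})]
\le\frac{\lambda_i}2\E\|\hat\theta_{i-1}-\theta_{i-1}\|^2+\frac2{\lambda_in_i}
\le\frac{8\eta}{2^i}+\frac4{4^i\eta n}.
\]
The sum over $i$ is at most $8\eta+4\eta/3$. Finally, $\E[F(\theta_I)-F(\hat\theta_I)]\le4^{-I}\le4/n^2\le\eta/2$. \qed

\section{Proofs for the Reconstruction Attacks}

\subsection{Proof of Proposition~\ref{prop:attack}}
\label{app:attack}

Let $\chi$ be the norm of a standard Gaussian vector in $\R^q$. We use the standard bounds
\begin{equation}
\label{eq:chi}
\operatorname{Var}\chi\le1,\qquad
\Pr[\chi>\sqrt q+t]\le e^{-t^2/2},\qquad
\Pr[\chi<\sqrt q/3]\le e^{-q/2}.
\end{equation}

\paragraph{Step 1: the loss.}
Let $b=(BJ)^{-1/2}$ and $\Lambda=\max\{r,1/(J\sqrt B)\}$, so that $\tau=r^2/\Lambda^2$. Split the first $BJq$ coordinates of $\theta$ into blocks $\theta_{yj}\in\R^q$. For $\vartheta,a\in\R^q$, define
\[
h(\vartheta,a)=\min_{\|w\|\le1}\big\{\|\vartheta-bw\|-b\ip wa\big\},
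\qquad
\ell(\theta;(x,y))=\frac1{\sqrt J}\sum_{j=1}^Jh(\theta_{yj},x_j/\Lambda).
\]
The function $h$ is convex and $1$-Lipschitz in $\vartheta$, and $b$-Lipschitz in $a$. Since $b/(\Lambda\sqrt J)\le1$, the loss is admissible.

Let $w(\vartheta)$ be the projection of $\vartheta/b$ onto the unit ball. For $\|w\|\le1$ we have $\|\vartheta-bw\|\ge b\|w(\vartheta)-w\|$. Consequently,
\begin{equation}
\label{eq:h}
h(\vartheta,a)\ge-b\ip{w(\vartheta)}a-2b(\|a\|-1)_+,
\qquad h(bw,a)\le-b\ip wa .
\end{equation}

\paragraph{Step 2: an accurate model correlates with a mean.}
Let $\sigma^2=1/(8q)$, and draw independent means $\mu_{yj}\sim\cN(0,\sigma^2I_q)$. Given the means, a record has a uniform label $y$ and features $x_j=\Lambda(\mu_{yj}+g_j)$, with independent $g_j\sim\cN(0,\sigma^2I_q)$.

If $\E X\le1/2$, then $(X-1)_+\le(X-\E X)^2/2$. With~\eqref{eq:chi}, this gives
\begin{equation}
\label{eq:overshoot}
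\E(\|\mu_{yj}+g_j\|-1)_+\le\frac1{8q},\qquad\E(\|g_j\|-1)_+\le\frac1{16q}.
\end{equation}
Also $\E\|\mu_{yj}\|\ge\sigma\sqrt{q-1}\ge\frac13+\frac1{4q}$, because $q\ge100$.

Let $\theta$ be the output of $M$. Compare it with the point of $\Theta$ whose blocks are $b\mu_{yj}/\|\mu_{yj}\|$. By~\eqref{eq:h} and~\eqref{eq:overshoot}, the excess risk averaged over the means is at least
\[
\frac1{\sqrt B}\cdot\frac1{BJ}\sum_{y,j}\Big(\frac13-\E\ip{w(\theta_{yj})}{\mu_{yj}}\Big).
\]
By accuracy, some block satisfies $\E\ip{w(\theta_{yj})}{\mu_{yj}}\ge1/6$. Fix this block, and write $w$ and $\mu$ for the two vectors.

\paragraph{Step 3: it correlates with the noise of one record.}
Let $A$ be the set of positions with label $y$, and let $g^{(i)}$ be the noise in feature $j$ of record $i$. Given the dataset, $\mu$ has mean $\sum_{i\in A}(\mu+g^{(i)})/(|A|+1)$. Hence $\sum_{i\in A}g^{(i)}-\mu$ has conditional mean zero. The vector $w$ depends only on the dataset and the coins of $M$, so
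\[
\E\sum_{i\in A}\ip w{g^{(i)}}=\E\ip w\mu\ge\frac16 .
\]
There are $B\nu$ positions, each in $A$ with probability $1/B$. Thus some position $i$ has $\E[\ip w{g^{(i)}}\mid i\in A]\ge1/(6\nu)$. From now on we condition on $i\in A$, and write $g=g^{(i)}$ and $T=\ip wg$. We have
\begin{equation}
\label{eq:corr}
\E T\ge\frac1{6\nu}.
\end{equation}

\paragraph{Step 4: localizing the correlation.}
Realize $g=g_0+v$, with independent $g_0\sim\cN(0,(1-\tau)\sigma^2I)$ and $v\sim\cN(0,\tau\sigma^2I)$. The dataset depends on this pair only through $g$. Hence
\begin{equation}
\label{eq:bridge}
v\mid(g,w)\ \sim\ \cN\big(\tau g,\ \tau(1-\tau)\sigma^2I\big).
\end{equation}
Let $z(v)$ denote record $i$ as a function of $v$, with all other variables fixed. It differs from $z(0)$ only in feature $j$, by $\Lambda v\sim\cN(0,r^2I/(8q))$.

\paragraph{Step 5: proof of (a).}
Draw $v_1,\dots,v_m$ independently from the law of $v$, and let $v=v_{l^*}$ for a uniform index $l^*$. The candidates are $z(v_1),\dots,z(v_m)$. The attack returns an index that maximizes $\ip w{v_l}$.

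Let $t_0=1/(12\nu)$. Since $T\le\|g\|$, we have $T\le t_0+\mathbf 1\{T>t_0\}+(\|g\|-1)_+$. The hypothesis implies $q\ge144\nu$. By~\eqref{eq:overshoot} and~\eqref{eq:corr},
\[
\Pr[T>t_0]\ge\frac1{12\nu}-\frac1{16q}\ge\frac1{13\nu}.
\]
Condition on $(g,w,l^*)$ with $T>t_0$. For $l\ne l^*$, \eqref{eq:bridge} shows that $\ip w{v-v_l}$ is Gaussian with mean $\tau T$ and variance at most $2\tau\sigma^2$. It is nonpositive with probability at most
\[
\exp\Big(-\frac{\tau t_0^2}{4\sigma^2}\Big)=\exp\Big(-\frac{q\tau}{72\nu^2}\Big)\le m^{-2}.
\]
The attack therefore succeeds with probability at least $(1-1/m)/(13\nu)\ge3/(52\nu)$.

By~\eqref{eq:chi}, the candidates lie within $r$ of $z(0)$ and are pairwise at least $r/6$ apart, except with probability $m^2e^{-q/2}\le m^{2-72\nu^2}\le1/(1000\nu)$. So, with probability greater than $1/(20\nu)$, the candidates form an audit and the attack succeeds. The candidates and the other records are independent of $l^*$. Fixing them suitably gives an audit in which the attack succeeds with probability greater than $1/(20\nu)$.

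\paragraph{Step 6: proof of (b).}
Suppose that $M$ is $(r,\varepsilon,\delta)$-Ball-DP. Let $v'$ be an independent copy of $v$, and let $w'$ be obtained like $w$, with $z(v')$ in position $i$. Put
\[
S=\frac{\ip wv}{\sigma\sqrt\tau},\qquad S'=\frac{\ip{w'}v}{\sigma\sqrt\tau}.
\]
By~\eqref{eq:corr} and~\eqref{eq:bridge}, $\E S=\sqrt{8q\tau}\,\E T\ge\sqrt{4000}\,\varepsilon/6>10\varepsilon$.

Given $w'$, the variable $S'$ is a centered Gaussian of variance at most $1$. By~\eqref{eq:chi}, the two datasets are $r$-adjacent except with probability $e^{-q/2}$. Apply privacy conditionally on everything except the coins of $M$. With $\delta'=\delta+e^{-q/2}\le2\varepsilon/\sqrt q$, this gives for every $t>0$
\[
\Pr[S>t]-\Pr[S<-t]\le(e^\varepsilon-e^{-\varepsilon})\Pr[S'>t]+2\delta' .
\]
Integrate over $0<t\le2\sqrt q$. For larger $t$, use $S\le\|v\|/(\sigma\sqrt\tau)$ and~\eqref{eq:chi}. We obtain
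\[
\E S\le\frac{e^\varepsilon-e^{-\varepsilon}}{\sqrt{2\pi}}+4\sqrt q\,\delta'+e^{-q/2}\le10\varepsilon,
\]
which is a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:hide}}
\label{app:hide}

Let $M$ be the black-box learner. We run it with a single label, so its records are points of $\R^d$. Let $\ell^0$ be an admissible loss on a metric space $\cZ^0$, and put
\[
\phi(\theta;z)=1+\ell^0(\theta;z)-\ell^0(0;z),\qquad
K_{u,z}(\theta;x)=\phi(\theta;z)-\frac{\|x-u\|}{20}.
\]
The function $\phi$ takes values in $[0,2]$ and is $2$-Lipschitz in $z$. The cone $K_{u,z}$ is negative when $\|x-u\|>40$.

Define a learner $M^0$ for $\ell^0$ as follows. On input $(z_1,\dots,z_n)$, draw independent points $u_1,\dots,u_n\sim\cN(0,R^2I_d)$. Run $M$ on the dataset $(u_1,\dots,u_n)$ with the admissible loss
\[
\ell^*=\max\big\{0,\ \max_{t\le n}K_{u_t,z_t}\big\}.
\]
We show that $M^0$ has the required properties when $R$ is large enough.

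\paragraph{Accuracy.}
Fix a distribution $P$ on $\cZ^0$. Draw $N$ independent pairs $(u_t,z_t)\sim\cN(0,R^2I)\otimes P$. Let $\ell^N=\max\{0,\max_{t\le N}K_{u_t,z_t}\}$, and let $P_N$ be uniform on $u_1,\dots,u_N$. For every realization, $M$ has expected excess risk at most $\eta$ on the problem $(\ell^N,P_N)$.

If the $u_t$ are pairwise more than $40$ apart, then $\ell^N(\theta;u_t)=\phi(\theta;z_t)$. The risk for $(\ell^N,P_N)$ is then the empirical mean of $\phi$, up to an additive constant. By a finite net of $\Theta$ and Hoeffding's inequality,
\[
\E\sup_{\theta\in\Theta}\Big|\frac1N\sum_t\phi(\theta;z_t)-\E_P\phi(\theta;z)\Big|\longrightarrow0
\]
as $N\to\infty$, uniformly in $P$.

A sample of size $n$ from $P_N$ has distinct indices, except with probability $n^2/N$. Given distinct indices, the sampled pairs are distributed as in $M^0$, and the other pairs are independent of them. Run $M$ with the same coins on $\ell^N$ and on the loss $\ell^*$ built from the sampled pairs. The runs coincide unless the second one queries a point within distance $41$ of an unsampled $u_t$. This has probability at most $QN\sup_x\Pr[\|u_1-x\|\le41]$. That bound tends to zero as $R\to\infty$, and so does the probability that two of the $u_t$ are within $40$.

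Excess risks lie in $[0,2]$. Choosing $N$ and then $R$ large, independently of $P$, shows that $M^0$ is $2\eta$-accurate.

\paragraph{Robustness: a Euclidean audit.}
Fix an audit for $M^0$ at radius $r/40$, with position $i$, known records $z_t$ for $t\ne i$, and candidates $z^1,\dots,z^m$. Fix an attack that maps outputs to indices. Independently draw $a\sim\cN(0,R^2I)$, the points $u_t$ for $t\ne i$, and uniform unit vectors $e_1,\dots,e_m$. Put $x^l=a+re_l$ and
\[
\psi_l(x)=\frac12\Big(\frac{3r}4-\ip{x-a}{e_l}\Big)_+,
\qquad
\ell^\circ=\max\Big\{0,\ \max_{t\ne i}K_{u_t,z_t},\ \max_{l\le m}\big(K_{x^l,z^l}-\psi_l\big)\Big\}.
\]
The loss $\ell^\circ$ is admissible and does not depend on the hidden index.

We use the bound $\Pr[|\ip{e_l}v|\ge t\|v\|]\le2e^{-dt^2/2}$ for fixed $v\neq0$. Let $E_1$ be the event that $|\ip{e_l}{e_{l'}}|\le1/8$ for all $l\ne l'$. It fails with probability at most $p_1=m^2e^{-d/128}$. On $E_1$, the points $x^1,\dots,x^m$ and the known records $u_t$ form an audit at radius $r$. Since $M$ is robust for $\ell^\circ$, the attack identifies a uniform hidden index in this experiment with probability at most $\gamma+p_1$.

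\paragraph{Robustness: coupling with $M^0$.}
Fix the hidden index $l$. Modify the experiment by drawing $x^l\sim\cN(0,R^2I)$ independently of $e_1,\dots,e_m$, and setting $a=x^l-re_l$. This changes its law by at most $r/R$ in total variation. Run $M^0$ on candidate $z^l$, with $u_i=x^l$, the same points $u_t$ and the same coins. The queries in this run are independent of $e_1,\dots,e_m$.

Let $E_2$ be the event that every query $x$ of this run with $\|x-x^l\|\le43$ satisfies $|\ip{x-x^l}{e_{l'}}|<r/8$ for all $l'$. It fails with probability at most $p_2=2mQ\exp(-dr^2/(2\cdot344^2))$. We claim that, on $E_1\cap E_2$, the losses $\ell^\circ$ and $\ell^*$ agree for all $\theta$ in a neighborhood of each query $x$.
\begin{itemize}
\item Suppose $\|x-x^l\|>43$. Since $r\le1$, we have $\|x-x^{l'}\|>41$ for every $l'$. All candidate cones are then negative near $x$, and they affect neither loss.
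\item Suppose $\|x-x^l\|\le43$. Then $\ip{x-a}{e_l}>7r/8$, and $\ip{x-a}{e_{l'}}<r/4$ for $l'\ne l$. Near $x$ we thus have $\psi_l=0$ and $\psi_{l'}>r/4$. On the other hand, $|K_{x^l,z^l}-K_{x^{l'},z^{l'}}|\le r/10+r/10<r/4$ everywhere. The last maximum in $\ell^\circ$ therefore equals $K_{x^l,z^l}$, which is the term that appears in $\ell^*$.
\end{itemize}
By induction on the queries, the two runs receive the same answers and return the same output on $E_1\cap E_2$. Averaging over $l$, the attack succeeds against $M^0$ with probability at most
\[
\gamma+2p_1+p_2+r/R .
\]
Since $\gamma\ge m^{-1/2}$ and $d\ge Cr^{-2}\log(mQ)$, this is at most $2\gamma$ for large $C$ and $R$. \qed

\end{document}
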